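# EXACT CONDITIONS FOR STRONGLY CONSISTENT JUMP ESTIMATION IN EQUIDISTANT REGRESSION WITH STATIONARY ERRORS

Claude

*Autonomous unpublished manuscript*

### Abstract

Qiu, Asano and Li [1] obtained a.s. consistent estimates of jump points and jump magnitudes for a known number of jumps, a Lipschitz continuous part, and independent errors with finite variance. This paper determines exactly when such estimates exist. The design is equidistant, the jumps are fixed, and the errors are strictly stationary with no moment condition. The model is specified by an arbitrary family of mixing rates and an arbitrary family of concave moduli of continuity. Let $\kappa$ be the limit at zero of the upper envelope of the moduli.

Suppose the number of jumps is known. If all the mixing rates are $O(b)$ for one sequence $b\to0$, a.s. consistent estimates exist. Otherwise, the jumps of size greater than $c$ can be located a.s. if and only if $c\ge\kappa$, and then the least worst-case a.s. error for the magnitudes is exactly $\kappa/2$. In probability, the jump points can be estimated at the rate $1/n$ under continuity and stationarity alone. Necessary and sufficient conditions are also given for estimating an unknown number of jumps.

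## 1. Introduction

Qiu, Asano and Li [1] studied observations $y_i=f(t_i)+\varepsilon_i$, $1\le i\le n$, of a jump regression function

$$f(t)=g(t)+\sum_{j=1}^pC_j\,1(t\ge\xi_j),\qquad t\in[0,1].\tag{1}$$

Here $g$ is continuous, $0<\xi_1<\dots<\xi_p<1$ and $C_j\neq0$. In their types (III) and (IV), $p$ is known and the $\xi_j$ are not. Their Theorem 1 shows that difference kernel estimates of the jump point and magnitude are a.s. consistent when $g$ is Lipschitz and the errors are i.i.d. with at least two moments.

For independent errors, rates and limit laws were obtained by Müller [2] and Wu and Chu [3], and an estimate of $p$ by Qiu [4]. The optimal rate $1/n$ for jump points appears in [5], [6] and [7]. Wu and Zhou [8] treat dependent errors with more than two moments and geometrically decaying dependence. They allow nonstationarity and shrinking jumps, which we do not consider.

Weaker conditions on the dependence are known when there is no trend $g$. Ben Hariz, Wylie and Zhang [9] obtain the rate $1/n$ under polynomially decaying correlations. Khaleghi and Ryabko [10] obtain a.s. consistency, without a rate, for ergodic segments. In other problems with ergodic data, a known bound on regularity can secure strong consistency [11], [12], and weak consistency may be possible where strong consistency is not [13]. To our knowledge, no necessary and sufficient condition has been given for model (1).

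Throughout, $f$ is fixed, and $(\varepsilon_i)_{i\in\mathbb Z}$ is one strictly stationary sequence, used for all $n$. An estimate is a Borel function of the $n$-th sample. The design points $t_1<\dots<t_n$ may depend on $n$ and cut $[0,1]$ into pieces of length at most $A/n$. All our positive results on consistency hold for such designs. The impossibility results are for $t_i=i/n$.

Write $\omega_g$ for the modulus of continuity of $g$, and put

$$\alpha(m)=\sup\{|P(U\cap V)-P(U)P(V)|:\ U\in\sigma(\varepsilon_i,\,i\le0),\ V\in\sigma(\varepsilon_i,\,i\ge m)\}.$$

The prior information is described by two arbitrary nonempty families.

* $\Omega$ is a family of concave nondecreasing functions $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. The class $\mathcal G$ consists of all $g$ with $\omega_g\le\omega$ for some $\omega\in\Omega$.
* $\mathcal A$ is a family of positive nonincreasing sequences. The class $\mathcal E$ consists of all stationary errors with $\alpha(m)=O(a(m))$ for some $a\in\mathcal A$. The choice $a\equiv1$ admits every stationary sequence.

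A family of sequences *has a common rate* if all its members are $O(b(m))$ for one positive sequence $b(m)\to0$. The answers depend on the number

$$\kappa=\lim_{\delta\downarrow0}\bar\omega(\delta)\in[0,\infty],\qquad \bar\omega=\sup_{\omega\in\Omega}\omega,$$

and on two conditions:

**(R)** $\mathcal A$ has a common rate.

**(M)** The sequences $(\omega(1/m))_{m\ge1}$, $\omega\in\Omega$, have a common rate.

For $t_i=i/n$, estimates that are consistent for all $g\in\mathcal G$ and all errors in $\mathcal E$ exist exactly in the following cases.

| To be estimated | In probability | Almost surely |
|---|---|---|
| Jump points; $p$ known, all $\lvert C_j\rvert>c$ | always | (R) or $\kappa\le c$ |
| Magnitudes; $p$ known | always | (R) or $\kappa=0$ |
| $p$; finitely many possible jump points | (M) | (M) and (R) |
| $p$; arbitrary jump points | (M) and (R) | (M) and (R) |

Thus, with new estimates, the conclusions of Theorem 1 of [1] hold for every continuous $g$, with no moments, under any prescribed mixing rate. They also hold for all stationary errors when a Lipschitz constant is known. No estimate achieves them for all Lipschitz $g$ and all strongly mixing errors.

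Section 2 treats a known number of jumps and ends with the main result, Theorem 3. Section 3 treats an unknown number. Examples are given in Section 4.

## 2. The (III) and (IV) Jump Regression Functions and Strong Consistency

In this section $p\ge1$ is known. An *interval* is a finite set of consecutive integers, and $(k,l]=\{k+1,\dots,l\}$. Let $\tau_j$ be the number of design points less than $\xi_j$, and put $\tau_0=0$, $\tau_{p+1}=n$. Then $\liminf_n(\tau_{j+1}-\tau_j)/n>0$ for $0\le j\le p$. Whenever a definition below does not apply to a sample, the estimate takes a fixed arbitrary value.

We replace kernel averages by M-estimates. Let $\psi=(2/\pi)\arctan$. For a sequence $x$ and an interval $I$, let $\theta_x(I)$ be the root $\theta$ of $\sum_{i\in I}\psi(x_i-\theta)=0$. Since $\psi$ is strictly increasing,

$$\min_{i\in I}u_i\le\theta_{x+u}(I)-\theta_x(I)\le\max_{i\in I}u_i.\tag{2}$$

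Let $\mu(x)$ be the mean of $\psi(\varepsilon_0-x)$ under the conditional law of $\varepsilon_0$ given the invariant $\sigma$-field. This function is continuous and strictly decreasing. Its unique zero $\theta_0$ is a shift invariant random variable. Define

$$Z_n(m)=\max\{|\theta_\varepsilon(I)-\theta_0|:\ I\subset(0,n],\ |I|\ge m\}.$$

Let $Z_n(k,m)$ be the same maximum restricted to intervals with $I\subset[k-3|I|,\,k+3|I|]$. An empty maximum is zero.

LEMMA 1. *(i) Almost surely, $Z_n(hn)\to0$ for every $h>0$.*

*(ii) $Z_n(k,m)\le\zeta_m(k)$, where $\zeta_m(k)$ is stationary in $k$ and decreases a.s. to $0$ as $m\to\infty$.*

*(iii) Under (R) there are integers $\ell_n\to\infty$ with $\ell_n/n\to0$, and numbers $\eta_n\to0$, depending only on $\mathcal A$, with the following property. For all errors in $\mathcal E$, almost surely $Z_n(\ell_n)\le\eta_n$ for all large $n$.*

PROOF. Apply Birkhoff's theorem in both directions of time. Almost surely, for every rational $x$ and every $K$, the average of $\psi(\varepsilon_i-x)$ over $I$ tends to $\mu(x)$ as $|I|\to\infty$, uniformly over $I\subset[-K|I|,K|I|]$. Taking rationals on either side of $\theta_0$ shows that $\theta_\varepsilon(I)\to\theta_0$ in the same sense. The choice $K=1/h$ gives (i). The choice $K=3$ gives (ii), with $\zeta_m(k)$ defined as $Z_n(k,m)$ without the restriction $I\subset(0,n]$.

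In (iii) the errors are ergodic, so $\mu$ and $\theta_0$ are not random. We use two standard inequalities. Functions of $\varepsilon_0$ and of $\varepsilon_m$ that are bounded by $1$ have covariance at most $4\alpha(m)$ in absolute value [14]. For a stationary sequence $X_i$, the maximal ergodic inequality states that

$$P\Big(\sup_n\frac1n\sum_{i=1}^n|X_i|>x\Big)\le\frac{E|X_1|}{x}.$$

Let $b$ be a common rate. Choose increasing integers $M_s$ with $M_s^{-1}\{1+\sum_{m<M_s}b(m)\}\le64^{-s}$. Let $s(n)$ be the largest $s$ with $4^sM_s\le n$, and put

$$\ell_n=\lceil2^{-s(n)}n\rceil,\qquad\eta_n=1/s(n).$$

For either value $x=\theta_0\pm1/s$, let $u_i=\psi(\varepsilon_i-x)-\mu(x)$ and $X_i=M_s^{-1}\sum_{r=0}^{M_s-1}u_{i+r}$. The covariance inequality gives $E|X_1|=O(8^{-s})$. By the maximal inequality and the Borel–Cantelli lemma, almost surely for all large $s$ we have $\sum_{i=1}^n|X_i|\le4^{-s}n$ for every $n$.

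The sums of $u_i$ and of $X_i$ over an interval differ by at most $2M_s$. Hence, for large $n$, $s=s(n)$, $I\subset(0,n]$ and $|I|\ge\ell_n$,

$$\Big|\sum_{i\in I}u_i\Big|\le3\cdot4^{-s}n\le3\cdot2^{-s}|I|.$$

Since $\mu'(\theta_0)<0$, the numbers $|\mu(\theta_0\pm1/s)|$ are of exact order $1/s$. So $\sum_{i\in I}\psi(\varepsilon_i-x)$ changes sign between $\theta_0-1/s$ and $\theta_0+1/s$. ∎

**A local step.** Given a rough position $k$ and an integer radius $r$, put

$$\theta^+=\theta_y((k+r,k+2r]),\quad\theta^-=\theta_y((k-2r,k-r]),\quad\hat C=\theta^+-\theta^-,\quad\lambda=\tfrac12(\theta^++\theta^-).$$

Let $\hat\tau$ be the first $l\in[k-r,k+r]$ minimizing $\operatorname{sgn}(\hat C)\sum_{i\in(k-r,l]}\psi(y_i-\lambda)$. This is a robust form of the second stage in [6] and [7].

LEMMA 2. *Suppose that $|k-\tau_j|\le r$, that $\tau_j$ is at distance at least $3r$ from $\tau_{j-1}$ and $\tau_{j+1}$, and that*

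$$e:=\omega_g(3Ar/n)+Z_n(\tau_j,r)<|C_j|/8.$$

*Then $|\hat C-C_j|\le2e$. Moreover $|\hat\tau-\tau_j|<m$ for every $m>0$ with $Z_n(\tau_j,m)<|C_j|/4$.*

PROOF. By symmetry let $C_j>0$. From (2), $|\theta^\pm-\theta_0-f(\xi_j\pm)|\le e$. This proves the first claim and shows that $\hat C>0$. It also shows that, for $i\in(k-r,k+r]$, the number $f(t_i)+\theta_0-\lambda$ is at least $C_j/4$ when $i>\tau_j$ and at most $-C_j/4$ when $i\le\tau_j$.

If $\hat\tau>\tau_j$, put $I=(\tau_j,\hat\tau]$. Minimality gives $\theta_y(I)\le\lambda$, so $\theta_\varepsilon(I)\le\theta_0-C_j/4$ by (2). If $\hat\tau<\tau_j$, then $I=(\hat\tau,\tau_j]$ satisfies $\theta_\varepsilon(I)\ge\theta_0+C_j/4$ in the same way. In both cases $|I|<m$. ∎

**The first estimate.** Define

$$D_m(k)=\theta_y((k,k+m])-\theta_y((k-m,k]),$$

and let $D^0_m(k)$ be the same difference computed from the errors. Put $\Delta_k=C_j$ if $k=\tau_j$ for some $1\le j\le p$, and $\Delta_k=0$ otherwise. If no $\tau_j$ satisfies $0<|\tau_j-k|<m$, then (2) gives

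$$|D_m(k)-\Delta_k-D_m^0(k)|\le\omega_g(2Am/n).\tag{3}$$

A jump remains visible at all fine scales, an idea familiar from wavelet analysis [15]. We exploit it by taking a minimum over bandwidths. Let $\ell=\ell_n\to\infty$ be integers with $\ell_n/n\to0$, write $\bar k=\min(k,n-k)$, and set

$$S(k)=\min\Big\{\frac{\bar k}n,\ \min_{\ell\le m\le\bar k}\Big(|D_m(k)|+\frac mn\Big)\Big\},\qquad0<k<n.$$

An empty minimum is $+\infty$. Pick $p$ points in turn, each being the first maximizer of $S$ among the points at distance at least $2\ell$ from the earlier picks. Order them as $k_1<\dots<k_p$. The local step with $(k,r)=(k_j,\ell)$ gives $\hat\tau_j$ and $\hat C_j$, and we put $\hat\xi_j=t_{\hat\tau_j}$. Note that $|\hat\xi_j-\xi_j|\le A(|\hat\tau_j-\tau_j|+1)/n$.

Fix an outcome for which Lemma 1 (i) holds, and a sequence of sample sizes along which

$$\max_{1\le j\le p}Z_n(\tau_j,\ell_n)\to0.\tag{4}$$

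Choose $h_0>0$ so that all $\tau_{j+1}-\tau_j\ge4h_0n$ for large $n$, and $\omega_g(2Ah_0)+2h_0\le\min_j|C_j|$. By (3) and (4), eventually $|D_m(\tau_j)|\ge h_0$ for all $\ell\le m\le h_0n$. For larger $m$ the term $m/n$ exceeds $h_0$. Hence

$$S(\tau_j)\ge h_0,\qquad1\le j\le p.\tag{5}$$

Next choose $h>0$ with $h+\omega_g(2Ah)<h_0$. Let $k$ be at distance $d\ge\ell$ from the nearest of $\tau_1,\dots,\tau_p$, say $\tau_j$. If $\bar k\le hn$, then $S(k)\le h$. Otherwise use $m=\min(d,\lfloor hn\rfloor)$ in (3). When $m=d$, both intervals in $D_m(k)$ lie within $2m$ of $\tau_j$. Thus, for large $n$ and all such $k$,

$$S(k)\le h+\omega_g(2Ah)+2\max\{Z_n(\tau_j,\ell),\,Z_n(hn/2)\}<h_0.\tag{6}$$

By (5) and (6), each pick lies at distance less than $\ell$ from some $\tau_j$, because some $\tau_j$ remains available until $p$ picks have been made. Two picks cannot be this close to the same $\tau_j$. So $|k_j-\tau_j|<\ell$, and Lemma 2 applies with $e\to0$. Consequently $\hat C_j\to C_j$ and $\hat\xi_j\to\xi_j$ along the sequence.

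We verify (4) in three ways.

First, by Lemma 1 (ii), (4) holds in probability. Every subsequence therefore has a further subsequence along which it holds a.s. So the hypotheses of Lemma 2 hold with probability tending to one, and $\hat C_j\to C_j$ in probability. Moreover,

$$\limsup_nP(|\hat\tau_j-\tau_j|\ge m)\le P(\zeta_m(0)\ge|C_j|/4),$$

and the right side tends to zero as $m\to\infty$.

Second, in the setting of Lemma 1 (iii), (4) holds a.s. along all $n$.

Third, let $t_i=i/n$ and $x>0$. By Birkhoff's theorem, the set $\{k\ge1:\zeta_m(k)>x\}$ a.s. has a density, whose mean is $P(\zeta_m(0)>x)$. These densities decrease a.s. to zero as $m\to\infty$. Now $\tau_j\le n$, and each value of $\tau_j$ occurs for at most $1+1/\xi_j$ sample sizes. Hence $\{n:Z_n(\tau_j,\ell_n)>x\}$ a.s. has density zero. A diagonal choice over $x=1,\frac12,\frac13,\dots$ gives (4) along a set of density one.

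We have proved the following.

THEOREM 1. *Let $p$ be known, $g$ continuous and the errors strictly stationary. Let $\ell_n\to\infty$ and $\ell_n/n\to0$.*

*(i) $\hat\xi_j-\xi_j=O_P(1/n)$, and $\hat C_j\to C_j$ in probability.*

*(ii) If (R) holds, the errors belong to $\mathcal E$, and $\ell_n$ is taken from Lemma 1 (iii), then $\hat\xi_j\to\xi_j$ and $\hat C_j\to C_j$ a.s.*

*(iii) If $t_i=i/n$, then even without (R), almost surely both convergences hold along a random set of sample sizes of density one.*

REMARK 1. The rate in (i) cannot be improved, since the sample does not change when $\xi_j$ moves between two neighbouring design points. Part (ii) covers every model in Theorem 1 of [1].

**The second estimate.** Now let $\kappa<\infty$, and assume nothing about the errors beyond stationarity. We combine a multiscale condition on residuals, as in Davies and Kovac [16], with an intersection of intervals in the manner of Lepski [17].

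Consider pairs $(f',m)$, where $m\ge1$ is an integer and $f'$ has the form (1) with $p$ jumps and $\omega_{g'}\le\bar\omega$. Primes mark the quantities belonging to $f'$. Put

$$\rho(f',m)=\bar\omega(4Am/n)+\omega_{g'}(4Am/n)+4m/n\ \ge\ \kappa.$$

The pair is *accepted* if

(a) $\tau'_{j+1}-\tau'_j\ge3m$ for $0\le j\le p$, and $|C'_j|>\rho(f',m)$ for $1\le j\le p$;

(b) the residuals $y_i-f'(t_i)$ satisfy $|\theta_{y-f'}(I)|<m/n$ for all $I\subset(0,n]$ with $|I|\ge m$.

Taking suprema over all accepted pairs, define

$$\tilde\tau_j=\sup(\tau'_j-m),\qquad\tilde\xi_j=t_{\tilde\tau_j},\qquad\tilde C_j=\sup\{C'_j-\rho(f',m)\}+\kappa/2.$$

A given pair is accepted on an open set of samples, so these are Borel functions.

LEMMA 3. *Every accepted pair $(f',m)$ satisfies $|\tilde\tau_j-\tau'_j|\le m$ and $|\tilde C_j-C'_j|\le\rho(f',m)-\kappa/2$.*

PROOF. Let $(f',m')$ and $(f'',m'')$ be accepted, with values $\rho'$ and $\rho''$. Suppose $m''\le m'=m$, and put $u_i=f'(t_i)-f''(t_i)$. By (b) and (2), every interval $I\subset(0,n]$ of length $m$ satisfies

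$$\min_Iu_i<2m/n,\qquad\max_Iu_i>-2m/n.\tag{7}$$

Let $I_-$ lie to the left of $I_+$, where both have length $m$, both lie in one stretch of $4m$ indices, and neither function jumps inside $I_-$ or $I_+$. Let $\Delta$ be the total jump of $f'-f''$ between them. For $i\in I_+$ and $l\in I_-$ we have $|u_i-u_l-\Delta|\le\rho'-4m/n$. Together with (7), this gives

$$|\Delta|\le\rho'.\tag{8}$$

Suppose that no jump index of $f''$ is at distance less than $m$ from $\tau'_j$. Then (8) applies to $(\tau'_j-m,\tau'_j]$ and $(\tau'_j,\tau'_j+m]$ with $\Delta=C'_j$, contrary to (a). So each of these $p$ disjoint neighbourhoods contains a jump index of $f''$, and therefore $|\tau'_j-\tau''_j|<m$.

Applying (8) to $(\tau'_j-2m,\tau'_j-m]$ and $(\tau'_j+m,\tau'_j+2m]$ now gives $|C'_j-C''_j|\le\rho'$. Since $\rho',\rho''\ge\kappa$, any two accepted pairs, in either order, satisfy

$$\tau''_j-m''\le\tau'_j+m',\qquad C''_j-\rho''+\kappa/2\le C'_j+\rho'-\kappa/2.$$

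Taking the supremum over the second pair gives the upper bounds on $\tilde\tau_j$ and $\tilde C_j$. The lower bounds hold by definition. ∎

Let $g\in\mathcal G$ and $\min_j|C_j|>\kappa$. For the pair $(f+\theta_0,m)$, condition (b) reads $Z_n(m)<m/n$. Take $m=\lceil hn\rceil$. By Lemma 1 (i), (b) then holds a.s. for all large $n$. Also

$$\rho(f+\theta_0,m)\le\bar\omega(8Ah)+\omega_g(8Ah)+8h$$

for large $n$, and the right side tends to $\kappa$ as $h\downarrow0$. So (a) holds as well when $h$ is small. Applying Lemma 3 and letting $h\downarrow0$ gives the next result.

THEOREM 2. *Let $p$ be known, $\kappa<\infty$, $g\in\mathcal G$ and $\min_j|C_j|>\kappa$. For every strictly stationary error sequence, almost surely*

$$\tilde\xi_j\to\xi_j\qquad\text{and}\qquad\limsup_n|\tilde C_j-C_j|\le\kappa/2.$$

REMARK 2. When $\kappa=0$, the rate $O_P(1/n)$ can be attained at the same time. Put $\tilde\tau_0=0$ and $\tilde\tau_{p+1}=n$. Let $\delta$ be the largest of $\frac12,\frac14,\dots$ such that $\bar\omega(3A\delta)\le\min_j|\tilde C_j|/10$ and all $\tilde\tau_{j+1}-\tilde\tau_j\ge4\delta n$. Almost surely $\liminf_n\delta>0$, and Lemma 2 eventually applies to $(k,r)=(\tilde\tau_j,\lfloor\delta n\rfloor)$. By Lemma 1 (i) and (ii), the error of the resulting index is both $o(n)$ a.s. and $O_P(1)$.

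**Necessity.** We now show that nothing more is possible. As in earlier impossibility proofs for ergodic data [13], [18], [19], the errors are built in stages against a given estimate. Here they must also obey one of the prescribed mixing rates. The next lemma selects that rate.

LEMMA 4. *Let $\mathcal B$ be a family of positive sequences without a common rate. Let integers $T(H,s)$ be given, where $H$ ranges over a countable set and $s\ge3$. Then some $a\in\mathcal B$ has the following property. For every $H$ there are arbitrarily large $s$ for which some $N\ge\max\{s,T(H,s)\}$ satisfies $a(N)\ge2^{-s}$.*

PROOF. Enumerate the set as $H_1,H_2,\dots$. Choose strictly increasing integers $T_s\ge s$ with $T_s\ge T(H_i,s)$ for all $i\le s$. Put $b(N)=2^{-s}$ for $T_s\le N<T_{s+1}$. Some $a\in\mathcal B$ is not $O(b)$, so $a(N)\ge b(N)$ for infinitely many $N$. ∎

Fix an infinitely differentiable distribution function $G$ whose density is symmetric, supported in $[-1,1]$ and bounded by $1$. Fix $\xi\in(0,1)$ and put $w_s=2^{-s-1}\xi$. Given $f$ and bounded real sequences $\beta_s,\beta'_s$, consider the functions

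$$f^*(t)=f(t)+\beta_s\Big\{1(t\ge\xi)-G\Big(\frac{t-z}w\Big)\Big\}+\beta'_s\Big\{1(t\ge\xi')-G\Big(\frac{t-z'}{w'}\Big)\Big\},\tag{9}$$

where $s\ge3$, $0<\xi'\le\xi/2$, $|z|,|z'|\le3$ and $w,w'\in[w_s,1]$. Write $y^{(n)}$ for the $n$-th sample.

LEMMA 5. *Let $t_i=i/n$, let (R) fail, and let $B_n\subset\mathbb R^n$ be Borel sets. Suppose that $P(y^{(n)}\in B_n)\to1$ for every regression function (9) and every finitely dependent stationary error sequence with mean zero and all moments finite.*

*Then $\mathcal E$ contains errors with mean zero and all moments finite such that, for the regression function $f$,*

$$P(y^{(n)}\in B_n\text{ infinitely often})>0.$$

*If all $\beta_s=0$, then also $\limsup_nP(y^{(n)}\in B_n)>0$.*

PROOF. *Layers.* A layer with integer parameters $(s,N)$ is defined as follows, with $h=2^{-s}$. Take two independent Poisson processes on $\mathbb R$ of intensity $1/N$. Give each point an independent mark $(u,v)$, uniform on $[-1,1]\times[1,2]$. A point $x$ of the first process adds

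$$\beta_s\Big\{1(i\ge x)-G\Big(\frac{i-x-uhN}{vhN}\Big)\Big\}$$

to the $i$-th error. A point of the second process does the same with $\beta'_s$. The contribution vanishes outside the *range* $[x-3hN,\,x+3hN]$.

A layer is stationary and finitely dependent, and has all moments. Its mean is zero, because the expression in braces has integral $uhN$ over $x$ and $u$ is symmetric. A *history* $H$ is a finite list of pairs $(s,N)$. Its errors are the sum of the corresponding independent layers, and are zero for the empty list. There are countably many histories.

*Adding one layer.* Fix $H$ and $s$, and add an independent layer $(s,N)$. Let $E_1$ be the event that its first process has exactly one point $x$ in $[-N,3N/\xi]$, and that $x\in(N,2N]$. Let $E_2$ be the event that its second process has exactly one point $x'$ in $[-N,3N/\xi]$, and that $x'\in[N/4,N/2]$. Then

$$P(E_1\cap E_2)=c_0:=\tfrac14e^{-2(1+3/\xi)}.$$

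On $E_1$, let $\nu$ be the least $n$ with $\lceil n\xi\rceil=\lceil x\rceil$. It exists because $\xi<1$, and $N/\xi<\nu\le2N/\xi$. For integers $i$, the conditions $i\ge x$ and $i/\nu\ge\xi$ are equivalent.

Hence on $E_1\cap E_2$, the sample of size $\nu$ from $f$ is exactly a sample from (9) with the errors of $H$ and the parameter

$$\vartheta=(z,w,\xi',z',w')=\nu^{-1}\big(x+uhN,\ vhN,\ x',\ x'+u'hN,\ v'hN\big).$$

Here $(u,v)$ and $(u',v')$ are the marks of $x$ and $x'$. This parameter lies in the bounded set allowed in (9).

Given $E_1\cap E_2$ and $x$, the vector $(u,v,x'/N,u',v')$ is uniform on a fixed box and independent of the errors of $H$. The affine map taking it to $\vartheta$ has determinant $h^4(N/\nu)^5\ge h^4(\xi/2)^5$. So the conditional density of $\vartheta$ is bounded by a constant depending only on $s$ and $\xi$.

Let $Q_n(\vartheta)$ be the probability that $y^{(n)}\notin B_n$ for the function (9) and the errors of $H$. By hypothesis and dominated convergence, $\int Q_n(\vartheta)\,d\vartheta\to0$. Since $\nu>N$, there is an integer $T(H,s)$ such that

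$$P(E_1,\ y^{(\nu)}\in B_\nu)\ge c_0/2\qquad\text{for all }N\ge T(H,s).\tag{10}$$

*Adding infinitely many layers.* Choose $a\in\mathcal A$ by Lemma 4. Choose pairs $(s_q,N_q)$, $q=1,2,\dots$, in turn so that

$$s_q>s_{q-1},\qquad N_q\ge2^qN_{q-1},\qquad N_q\ge T(H_{q-1},s_q),\qquad a(N_q)\ge h_q:=2^{-s_q}.$$

Here $s_0=2$, $N_0=1$, and $H_{q-1}$ now denotes the list of earlier pairs. Let $\varepsilon$ be the sum of all these independent layers.

The number of ranges covering a given index is Poisson with mean $12\sum_qh_q<\infty$, and the contributions are bounded. Thus $\varepsilon$ is well defined and stationary, with mean zero and all moments finite.

A range of layer $q$ can meet both $(-\infty,0]$ and $[m,\infty)$ only if $N_q\ge m$. Let $q_0$ be the first $q$ with $N_q\ge m$. The probability that some range meets both half-lines is at most

$$12\sum_{q\ge q_0}h_q\le24h_{q_0}\le24a(m).$$

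After the points with such ranges are deleted, the errors on the two half-lines depend on disjoint parts of the Poisson processes and are independent. Hence $\alpha(m)\le72a(m)$, and $\varepsilon\in\mathcal E$.

The probability that a layer later than the $q$-th affects an index in $[1,2N_q/\xi]$ is at most

$$\sum_{l>q}\Big(\frac{4N_q}{\xi N_l}+12h_l\Big),$$

which tends to zero. So for large $q$, the event in (10) for layer $q$ has probability at least $c_0/4$ under the full errors. With probability at least $c_0/4$, infinitely many of these events occur. Their sample sizes satisfy $\nu_q>N_q\to\infty$, which proves the first claim.

If all $\beta_s=0$, the errors are independent of the first Poisson processes, which determine $E_1$ and $\nu_q$. Hence $\sup_{n>N_q}P(y^{(n)}\in B_n)\ge c_0/4$ for large $q$. ∎

To use Lemma 5, we must keep the functions (9) inside the model. Suppose that $f$ is a step function, and that $(\beta_s,\beta'_s)$ is $(\beta,0)$, $(0,\beta)$ or $(-\beta,\beta)$ with $\beta>0$. Since $G$ is nondecreasing, the continuous part $g^*$ of (9) satisfies $\omega_{g^*}(\delta)\le\beta\min(1,\delta/w_s)$. Concavity gives $\omega(\delta)\ge\omega(w_s)\min(1,\delta/w_s)$ for $\omega\in\Omega$. Thus

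$$g^*\in\mathcal G\quad\text{whenever }\beta\le\omega(w_s)\text{ for some }\omega\in\Omega.\tag{11}$$

If $\beta<\kappa$, this holds for every $s$.

THEOREM 3. *Let $t_i=i/n$, let $p\ge1$ be known, and let $c\ge0$. Consider all functions (1) with $g\in\mathcal G$ and $\min_j|C_j|>c$, and all errors in $\mathcal E$.*

*(i) Estimates of the jump points that are a.s. consistent throughout this model exist if and only if (R) holds or $\kappa\le c$.*

*(ii) Estimates of the magnitudes that are a.s. consistent throughout this model exist if and only if (R) holds or $\kappa=0$.*

*(iii) Let (R) fail. If estimates $\check C_j$ satisfy $\limsup_n\max_j|\check C_j-C_j|\le e$ a.s. throughout the model, then $e\ge\kappa/2$. When $\kappa\le c$, the value $e=\kappa/2$ is attained.*

PROOF. All the existence statements follow from Theorems 1 and 2. For the converses, let (R) fail. Take $f=C\sum_j1(t\ge\xi_j)$ with $C>c$, and put $\xi=\xi_1$.

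Suppose that $\kappa>c$ and that $\check\xi_1$ is a.s. consistent. Choose $C\in(c,\kappa)$ and $(\beta_s,\beta'_s)=(-C,C)$. Each function (9) has $p$ jumps of magnitude $C$, at $\xi',\xi_2,\dots,\xi_p$, and belongs to the model by (11). So the sets $B_n=\{\check\xi_1<3\xi/4\}$ satisfy the hypothesis of Lemma 5. Its conclusion contradicts a.s. consistency at $f$. This proves (i).

Suppose next that the bound in (iii) holds with $e<\kappa/2$. Choose $\beta\in(2e,\kappa)$ and $(\beta_s,\beta'_s)=(\beta,0)$. Each function (9) belongs to the model and has first magnitude $C+\beta$. So the sets $B_n=\{\check C_1>C+\beta/2\}$ satisfy the hypothesis of Lemma 5. At $f$ we obtain $\limsup_n|\check C_1-C|\ge\beta/2>e$ with positive probability, a contradiction. This proves (iii), and hence (ii). ∎

REMARK 3. The converse in (i) uses only functions with the same magnitudes, so it covers type (III). The converses in (ii) and (iii) use only functions with the same jump points, so they hold even when these points are known.

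REMARK 4. All three converses remain true if $g$ is required to be infinitely differentiable and the errors are required to have mean zero and moments of every order.

## 3. Estimation When the Number of Jumps Is Unknown

We turn to the remaining types in [1], in the case of unknown magnitudes. The number $p\ge0$ is now unknown. The jump points are either confined to a known finite nonempty subset of $(0,1)$, which is type (VI), or arbitrary, which is type (VIII).

THEOREM 4. *Let $t_i=i/n$. Consider all $g\in\mathcal G$, all nonzero magnitudes and all errors in $\mathcal E$.*

*(i) For type (VIII), an estimate of $p$ that is consistent in probability exists if and only if (M) and (R) both hold. In that case $p$, the jump points and the magnitudes all have a.s. consistent estimates.*

*(ii) For type (VI), an estimate of $p$ that is consistent in probability exists if and only if (M) holds. An a.s. consistent one exists if and only if (M) and (R) both hold.*

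*The existence statements hold for every design with gaps at most $A/n$.*

PROOF. Under (M) there is a positive function $\omega_0$ with $\omega_0(\delta)\to0$ and $\omega_g(\delta)=O(\omega_0(\delta))$ as $\delta\downarrow0$, for every $g\in\mathcal G$.

*Sufficiency of (M) and (R).* Take $\ell=\ell_n$ and $\eta_n$ from Lemma 1 (iii), and consider

$$\big\{k\in[\ell,n-\ell]:\ |D_\ell(k)|>2\eta_n+\omega_0(2A\ell/n)^{1/2}\big\}.$$

By (3), almost surely for large $n$ this set contains $\tau_1,\dots,\tau_p$, and each of its elements is at distance less than $\ell$ from one of them. Let $\hat p$ be the largest number of its elements with mutual distances at least $2\ell$. Then a.s. $\hat p=p$ for large $n$, and Theorem 1 (ii) does the rest.

*Sufficiency of (M) for type (VI).* We test each possible jump point by comparing it with its neighbours, in the spirit of Andrews [20]. Let $\tau$ be the number of design points below it. Put $m=\lceil n^{1/4}\rceil$, $M=\lceil n^{1/2}\rceil$, $\delta_n=\omega_0(2Am/n)$ and

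$$X_k=\min(1,|D_m(k)|),\qquad V=\delta_n+M^{-1}\sum_{|k-\tau|<M}X_k.$$

Declare a jump when $X_\tau>\sqrt V$.

Let $X^0_k$ and $V^0$ be the same quantities computed from the errors. Lemma 1 (ii) gives $EV^0\to0$. By (3), for large $n$ and $|k-\tau|<M$ we have $|X_k-X_k^0|\le K\delta_n$ with a constant $K$, except when there is a jump and $|k-\tau|<m$. Hence $V\to0$ in probability. If there is a jump $C$, then $X_\tau\to\min(1,|C|)$ in probability, so it is declared with probability tending to one.

If there is no jump, then $V^0\le(1+2K)V$ and $X_\tau\le X^0_\tau+KV$. By stationarity, for each $l=1,\dots,M$,

$$E\frac{X^0_\tau}{V^0}\le E\frac{X^0_l}{\delta_n+M^{-1}\sum_{k=1}^MX_k^0}.$$

Averaging over $l$ gives $E(X^0_\tau/V^0)\le1$. Thus $X_\tau=O_P(V)=o_P(\sqrt V)$. The number of declared jumps is therefore consistent in probability.

*Necessity of (R).* Suppose that (R) fails. Fix $\omega\in\Omega$, take $f=0$, and let $B_n=\{\check p=1\}$, where $\check p$ is the given estimate.

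For type (VIII), apply Lemma 5 with $(\beta_s,\beta'_s)=(0,\omega(w_s))$. By (11), the functions (9) belong to the model, and each has one jump. If $\check p$ is consistent in probability, the last claim of the lemma gives a contradiction at $f=0$.

For type (VI), let $\xi$ be a possible jump point and take $(\beta_s,\beta'_s)=(\omega(w_s),0)$. The first claim of the lemma excludes a.s. consistency.

*Necessity of (M).* Let (M) fail, let the errors be independent $N(0,1)$, and suppose that $\check p$ is consistent in probability. Fix a possible jump point $\xi$. Let $L_n$ be the continuous function that rises linearly from $0$ to $1$ on $[(\lceil n\xi\rceil-1)/n,\ \lceil n\xi\rceil/n]$ and is constant on either side. It agrees with $1(t\ge\xi)$ at the points $i/n$.

Let $H$ range over the countably many finite sums of functions $4^{-s}L_n$ that belong to $\mathcal G$, including zero. There is an integer $T(H,s)$ such that $P(\check p=1)\ge3/4$ for the regression function $H+4^{-s}1(t\ge\xi)$ whenever $n\ge T(H,s)$. Apply Lemma 4 to the sequences $\omega(1/n)$ to obtain one $\omega\in\Omega$.

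Starting from $H_0=0$, choose increasing $s_q$ and $n_q\ge\max\{s_q,T(H_{q-1},s_q)\}$ with $\omega(1/n_q)\ge2^{-s_q}$, and put

$$H_q=H_{q-1}+4^{-s_q}L_{n_q}.$$

We also require $4^{-s_q}\sqrt{n_{q-1}}\le1/4$ for $q\ge2$. By concavity, the $q$-th term has modulus at most $2^{-s_q}\omega$. So every $H_q$ belongs to $\mathcal G$, and so does the uniform limit $g$.

At sample size $n_q$, the mean vectors for $g$ and for $H_{q-1}+4^{-s_q}1(t\ge\xi)$ are at Euclidean distance at most $1/3$. The two normal laws are then at total variation distance less than $1/4$. Hence $P(\check p=1)\ge1/2$ at every $n_q$ for the continuous function $g$, a contradiction. ∎

## 4. Some Examples

Consider the function $f(t)=t^2+3t+20\cdot1(t\ge0.5)$ used in the simulations of [1]. Its continuous part has Lipschitz constant $5$ and oscillation $4$. Let $t_i=i/n$ and $p=1$, and suppose the jump is known to exceed $c=4$ in absolute value. Let the errors be arbitrary strongly mixing stationary sequences, so that (R) fails. Theorem 3 gives the following worst-case answers for three models containing $f$.

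| Information on $g$ | $\Omega$ | $\kappa$ | Jump point a.s. estimable | Least a.s. error of the magnitude |
|---|---|---|---|---|
| Lipschitz constant at most $5$ | $\{5\delta\}$ | $0$ | yes | $0$ |
| Lipschitz, oscillation at most $4$ | $\{\min(4,L\delta):L>0\}$ | $4$ | yes | $2$ |
| Lipschitz | $\{L\delta:L>0\}$ | $\infty$ | no | $\infty$ |

The table is unchanged if all stationary errors are admitted. If it is known that $\alpha(m)=O(1/\log\log m)$, the last two entries become "yes" and $0$ in every row.

The second estimate also becomes more accurate when the errors are better, although it uses no information about them. Let $\Omega=\{L\delta\}$ with $L$ fixed. By Lemma 3, $\tilde C_j-C_j=O(m_n/n)$ whenever $m_n=o(n)$ and $Z_n(m_n)<m_n/n$ for large $n$. Suppose that, for some $K>0$ and $0<\gamma\le1$,

$$P(|\theta_\varepsilon(I)-\theta_0|\ge x)\le2\exp(-K|I|^\gamma x^2),\qquad0<x\le1.\tag{12}$$

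Take $m_n/n$ to be a large multiple of $(n^{-\gamma}\log n)^{1/(2+\gamma)}$. A union bound over at most $n^2$ intervals and the Borel–Cantelli lemma then give

$$\tilde C_j-C_j=O\big((n^{-\gamma}\log n)^{1/(2+\gamma)}\big)\quad\text{a.s.}$$

For ergodic errors, $|\mu(\theta_0\pm x)|/x$ is bounded away from zero on $(0,1]$. So (12) follows from a concentration bound for the averages of $\psi(\varepsilon_i-\theta_0\mp x)$. Two cases are immediate.

(1) For i.i.d. errors with any law, Hoeffding's inequality gives (12) with $\gamma=1$.

(2) For stationary Gaussian errors with covariances $O(m^{-\gamma})$, $0<\gamma<1$, the covariance matrix on $I$ has norm $O(|I|^{1-\gamma})$. Gaussian concentration for Lipschitz functions gives (12).
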